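# Learning to Detect an Odd Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $K\ge3$ rested Markov arms has a transition matrix different from the one shared by the others, and both matrices are unknown. On a fixed finite state space, this odd arm can be found with error probability $\epsilon$ in time of order $\beta=\log(1/\epsilon)$, at a rate expressed through the stationary distributions. We ask what happens when the arms have no stationary distributions, and answer the question when they are symmetric random walks on $\mathbb Z^d$. For policies that attach no meaning to the names of the states, the optimal typical stopping time is $\Theta(\beta)$, $\Theta(\beta\log\beta)$, $\Theta(\beta^2)$ and $e^{\Theta(\beta)}$ for $d=1,2,3,4$ respectively, and identification is impossible for $d\ge5$. One policy, which knows nothing about the arms, attains all four rates. For $d\le3$, no policy of any kind improves on its order. In each case, the available evidence is proportional to the overlap of the trajectories.

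## I. Introduction

A learner faces $K\ge3$ independent Markov chains, called arms. The odd arm has transition matrix $P_1$ and the others have transition matrix $P_2\ne P_1$. An arm moves, and is observed, only when it is selected. Knowing neither matrix, the learner must name the odd arm with error probability at most $\epsilon$, using few selections. This paper treats null recurrent and transient arms.

### A. Prior Works on Odd Arm Identification

The problem with iid arms was studied in [2], [3]. Karthik and Sundaresan [1] introduced the rested Markov version. For finite irreducible aperiodic chains with stationary distributions $\mu_1,\mu_2$, they showed that the optimal expected stopping time is asymptotic to $\log(1/\epsilon)/D^*$, where

$$D^*=\max_{0\le\lambda\le1}\min_Q\sum_x\Big[\lambda\mu_1(x)D\big(P_1(\cdot|x)\|Q(\cdot|x)\big)+(1-\lambda)\tfrac{K-2}{K-1}\mu_2(x)D\big(P_2(\cdot|x)\|Q(\cdot|x)\big)\Big].\tag{1}$$

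They later treated finite restless arms [4], [5]. Degenne and Serré [6] determined the coefficient of $\log(1/\epsilon)$ for general identification problems with iid arms. Their work shows that mixtures of alternatives can be harder to exclude than any single alternative.

### B. Prior Works on Testing Markov Chains and Random Walks

Sequential tests for finite chains appear in [7], [8]. In particular, Sethi et al. [8] obtain first-order optimality against composite nulls, again in terms of a stationary-weighted divergence. Fixed-length identity and closeness tests for finite chains appear in [9]–[12], with guarantees that grow with the number of states.

On infinite state spaces, Adelman and Enriquez [13] study recovery of the law of an iid environment from one trajectory. Berger and Peres [14] study detection of the trail of a walker in a random scenery. That dimension four is critical for intersections of random walks is classical [15], [16]. To our knowledge, no earlier work determines the time needed for odd arm identification with null recurrent or transient arms of unknown law.

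### C. Our Motivation to Study Random Walk Arms

A state contributes to (1) only to the extent that *both* kinds of arm visit it. Different behaviour at different states is not a contradiction, since one matrix can prescribe both. On a fixed finite state space, this affects only the constant. However, the visual search experiments that motivate [1] involve diffusing dots, and diffusing particles may seldom visit the same place. It is therefore natural to ask whether an odd random walk can be identified at all, and how quickly.

### D. Contributions

1. We determine the optimal identification time in every dimension, up to constant factors (in the exponent when $d=4$).
2. Our lower bounds use a mixture of transition matrices that encode where the trajectories meet. For $d=4$, this encoding alone is too expensive. We recover the excess by steering the arms towards the encoded points in a way that the learner cannot detect.
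3. We construct a two-sample test that is valid for arbitrary Markov chains and whose noise depends only on the overlap of the two trajectories. It pays nothing for states visited by only one of them.

### E. Organisation

Section II defines the model. Section III states the lower bounds, and Section IV describes the policy and its guarantees. These are combined in Section V. Section VI contains the proofs, and Section VII concludes.

## II. Notations and Preliminaries

Let $\mathcal A=\{1,\dots,K\}$, and let $\mathcal S$ be countably infinite. Every arm starts at a state $o\in\mathcal S$. Under a *configuration* $C=(h,P_1,P_2)$, with $P_1\ne P_2$, arm $h$ has *type* 1 and the other arms have type 2. The trajectories $(X_t^a)_{t\ge0}$, $a\in\mathcal A$, are independent, and an arm of type $j$ has transition matrix $P_j$. Each selection of an arm reveals the next step of its trajectory.

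A policy $\pi$ selects arms using past observations and private randomisation. It stops after $\tau\le\infty$ selections and, if $\tau<\infty$, declares an index $I$. Call a configuration *finite* if both matrices are irreducible and aperiodic on a common finite subset of $\mathcal S$ containing $o$. Define

$$\Pi(\epsilon)=\{\pi:\ \mathbb P^\pi(\tau<\infty,\ I\ne h\mid C)\le\epsilon\text{ for every finite }C\}.$$

Our lower bounds assume only this guarantee. Our policy provides it for every configuration.

A policy is *label-blind* if the law of its next action is unchanged when a permutation of $\mathcal S$ fixing $o$ is applied to all past observations. This is the natural requirement when the state space is an abstract set. The policy of [1] has this symmetry.

A *walk configuration* has $\mathcal S=\mathbb Z^d$, $o=0$ and $P_j(y|x)=p_j(y-x)$. Here $p_1\ne p_2$ are symmetric, each has finite support generating $\mathbb Z^d$, and $p_j(0)>0$. Let $\rho$ be the largest step length. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K,p_1,p_2$ unless stated otherwise. Closed Euclidean balls are written $B(c,r)$. For $n\ge2$, put

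$$v_d(n)=n,\quad \frac n{\log n},\quad \sqrt n,\quad \log n,\quad 1\qquad\text{for } d=1,\ 2,\ 3,\ 4\text{ and }d\ge5.$$

Thus $v_d(n)\asymp b_n/g_n$, where $b_n=\sum_{t=1}^nt^{1-d/2}$ and $g_n=\sum_{t=1}^nt^{-d/2}$.

We use three standard facts [17, Chs. 2, 4 and 6].

- **(F1)** $P_j^t(y|x)\lesssim(1+t)^{-d/2}$. For each fixed $M$ and all large $t$, we have $P_j^t(y|x)\gtrsim_M t^{-d/2}$ whenever $|x-y|\le M\sqrt t$.
- **(F2)** For $d\ge3$, the Green function $G_j(x)=\sum_tP_j^t(x|0)$ is $P_j$-harmonic off $0$ and is of order $(1+|x|)^{2-d}$. Moreover, $G_j(x)=|x|_j^{2-d}+O(|x|^{-d})$ for a norm $|\cdot|_j$ given by a positive definite quadratic form.
- **(F3)** (Harnack's inequality.) For large $r$, a nonnegative function that is $P_j$-harmonic on $B(c,r)$ varies by at most a constant factor on $B(c,r/2)$.

Write $G_j^n(x,F)=\sum_{t=0}^nP_j^t(F|x)$. By (F1),

$$G_j^n(x,x)\asymp g_n,\qquad \sum_yG_j^n(x,y)^2\lesssim\sum_{s,t\le n}(1+\max(s,t))^{-d/2}\lesssim b_n.\tag{2}$$

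By the strong Markov property, an arm of type $j$ satisfies

$$\mathbb P(\text{it visits }F\text{ by time }n)\le\frac{G_j^{2n}(0,F)}{\min_{x\in F}G_j^n(x,F)}.\tag{3}$$

For $d\ge3$, this also holds with $n=\infty$.

## III. The Lower Bound

The first bound applies even to policies designed with the lattice and the pair $(p_1,p_2)$ in mind.

**Proposition 1.** *Let $C$ be a walk configuration. For all $\epsilon\le1/2$, $n\ge2$ and $\pi\in\Pi(\epsilon)$,*

$$\mathbb P^\pi(\tau\le n\mid C)\lesssim\frac1{\log(1/\epsilon)}\times\begin{cases}v_d(n),&d\le3,\\ v_d(n)\log n,&d\ge4.\end{cases}$$

For label-blind policies, the additional logarithm disappears.

**Proposition 2.** *If in addition $\pi$ is label-blind, then in every dimension*

$$\mathbb P^\pi(\tau\le n\mid C)\lesssim\frac{v_d(n)}{\log(1/\epsilon)}.$$

The relative entropy against a single alternative, used in [1], does not reveal these rates. By (F1), the expected occupation times of both types are $\gtrsim n^{1-d/2}$ throughout $B(0,\sqrt n)$. Explaining both types by one fixed matrix therefore costs relative entropy $\gtrsim n$ in every dimension. We instead choose the matrix according to the realised trajectories, and pay for describing it. The proofs are in Sections VI-A and VI-B.

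**Remark 1.** Label-blindness can be exchanged for a worst case over names. For every $\pi\in\Pi(\epsilon)$ and every $n$, Proposition 2 holds for some relabelling of the states of $C$. This is shown at the end of Section VI-B.

## IV. Achievability

### A. The Matched Loop Statistic

Let $X,Y$ be independent chains started at $o$, with arbitrary transition matrices $P,P'$. Let $N_X(x)$ and $N_Y(x)$ count their visits to $x$ at times $0,\dots,n-1$. For each $x$ and each $k\le\min(N_X(x),N_Y(x))$, match the time of the $k$th visit of $X$ to $x$ with the time of the $k$th visit of $Y$ to $x$. Denote the set of matched pairs of times by $\mathcal M_n$. Its size is the *overlap*

$$V_n=\sum_x\min(N_X(x),N_Y(x)).$$

Fix $m\ge1$. For a word $w=(w_0,\dots,w_{2m})$, write $w'=(w_0,\dots,w_m)$ and $w''=(w_m,\dots,w_{2m})$. For two such words with $w_0=z_0$, define

$$u(w,z)=1\{w'=w''\}+1\{z'=z''\}-2\cdot1\{w'=z',\ w_m=w_0\}.$$

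The event $w'=w''$ says that $w$ traverses the same loop twice. If $w,z$ are independent paths from $x$ under $P,P'$, then the mean of $u(w,z)$ is

$$\theta_m(x)=\sum_\ell\big(P(\ell)-P'(\ell)\big)^2.$$

Here $\ell$ ranges over the paths of length $m$ from $x$ to $x$, and $P(\ell)$ is the product of the transition probabilities along $\ell$. This is the collision estimator of squared distance [18], applied to loops. Put

$$U_{n,m}=\sum_{(s,t)\in\mathcal M_n}u\big(X_s^{s+2m},Y_t^{t+2m}\big),\qquad \Theta_{n,m}=\sum_{(s,t)\in\mathcal M_n}\theta_m(X_s),$$

where $X_s^{s+2m}=(X_s,\dots,X_{s+2m})$.

The matching depends on the very transitions being compared. Nevertheless, the following inequality holds.

**Proposition 3.** *For all $P,P',n,m$ and all real $\lambda$,*

$$\mathbb E\exp\big(\lambda(U_{n,m}-\Theta_{n,m})-16m\lambda^2V_n\big)\le1.$$

The proof writes $U_{n,m}-\Theta_{n,m}$ as two sums, and controls them in two different filtrations.

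### B. The Policy $\pi^\circ(L)$

Fix $L\ge2$. At stage $k=1,2,\dots$, do the following.

1. Advance every arm until it has made $2^k+2k$ steps in total.
2. Call a pair of arms *separated* if, for some $m,l\in\{1,\dots,k\}$, its statistics satisfy
$$2^{-l}U_{2^k,m}-16m\,4^{-l}V_{2^k}\ \ge\ \log(K^2k^2L)+m+l.\tag{4}$$
3. If some arm is separated from at least two others, stop and declare the smallest such arm.

The policy uses only equalities between observed states, so it is label-blind.

### C. Performance of $\pi^\circ(L)$

**Proposition 4.** *Under every configuration, $\pi^\circ(L)$ makes a wrong declaration with probability at most $1/L$.*

**Proposition 5.** *Let $C$ be a walk configuration with $d\le4$. For every $\eta>0$, there is an $M$ such that, for all $L\ge2$ and $n\ge2$,*

$$v_d(n)\ge M\log L\quad\Longrightarrow\quad\mathbb P^{\pi^\circ(L)}(\tau>n\mid C)\le\eta.$$

*In particular, the policy stops almost surely.*

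## V. The Main Result

We measure speed by quantiles of the stopping time. For $q\in(0,1)$, let $T_q(\epsilon)$ be the least $n$ for which some label-blind $\pi\in\Pi(\epsilon)$ satisfies $\mathbb P^\pi(\tau\le n\mid C)\ge q$.

**Theorem 1.** *Fix $K\ge3$, a walk configuration on $\mathbb Z^d$, and $q\in(0,1)$. As $\epsilon\downarrow0$, with constants that may also depend on $q$,*

$$T_q(\epsilon)=\begin{cases}\Theta\big(\log\frac1\epsilon\big),&d=1,\\[2pt] \Theta\big(\log\frac1\epsilon\,\log\log\frac1\epsilon\big),&d=2,\\[2pt] \Theta\big(\log^2\frac1\epsilon\big),&d=3,\\[2pt] \epsilon^{-\Theta(1)},&d=4.\end{cases}$$

*The policy $\pi^\circ(1/\epsilon)$ attains these rates. For $d\le3$, they are optimal over all of $\Pi(\epsilon)$.*

*For $d\ge5$, the probability that a label-blind policy in $\Pi(\epsilon)$ ever stops is $O(1/\log(1/\epsilon))$. Hence $T_q(\epsilon)=\infty$ for all small $\epsilon$.*

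*Proof.* For $d\le4$, Proposition 2 shows that $v_d(n)\gtrsim q\log(1/\epsilon)$ is necessary for stopping by time $n$ with probability $q$. Propositions 4 and 5 show that $v_d(n)\ge M\log(1/\epsilon)$ is sufficient. Inverting $v_d$ gives the four rates. Proposition 1 gives the claim for unrestricted policies. For $d\ge5$, let $n\to\infty$ in Proposition 2. ∎

**Remark 2.** The effect is present in the finite model of [1]. Run the same walks on the torus $(\mathbb Z/N\mathbb Z)^d$. Both stationary distributions are uniform, so $D^*$ does not depend on $N$ once $N>2\rho$. Yet for $N>2\rho n+1$, the first $n$ steps are those of walks on $\mathbb Z^d$, and the proof of Proposition 1 applies. For example, if $d=3$ and $N\ge\log^2(1/\epsilon)$, then every policy with error probability at most $\epsilon$ has $\mathbb E\tau\gtrsim\log^2(1/\epsilon)$ for small $\epsilon$. This is consistent with [1], where the state space stays fixed as $\epsilon\downarrow0$.

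## VI. Proofs of the Main Results

### A. Proof of Proposition 1

Fix $n$. Let $\gamma$ denote the first $n$ steps of all $K$ arms, and let $P_C(\gamma)$ be its probability. Write $Q(\gamma)$ for its probability when *all* arms use the matrix $Q$.

An *explanation* assigns to each $\gamma$ with $P_C(\gamma)>0$ a word $\omega$ from a prefix-free code, of length $|\omega|$ nats. Each word determines a transition matrix $Q_\omega$ with finitely many nonzero entries in each row. The *cost* of the explanation is

$$\Lambda(\gamma)=|\omega|+\log\frac{P_C(\gamma)}{Q_\omega(\tilde\gamma)},$$

where ordinarily $\tilde\gamma=\gamma$.

In a *lifted* explanation, $Q_\omega$ acts on $\mathcal S\times\{0,\dots,4\}$, and $\tilde\gamma$ is obtained from $\gamma$ by replacing each state $x$ with $(x,f(x))$. The function $f$ may depend on $\gamma$, and satisfies $f(o)=0$.

The next lemma is the familiar combination of a change of measure with Kraft's inequality.

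**Lemma 1.** *For every explanation and every $\pi\in\Pi(\epsilon)$,*

$$\mathbb P^\pi(\tau\le n\mid C)\le2\sqrt\epsilon+\frac{2\,\mathbb E\Lambda^+}{\log(1/\epsilon)}.$$

*If $\pi$ is label-blind, the same holds for lifted explanations.*

*Proof.* Let $\varphi(\gamma)$ be the conditional probability, given $\gamma$, that $\tau\le n$ and $I=h$. This function is determined by $\pi$.

Up to time $n$, the chain $Q_\omega$ agrees with a chain on a finite set of at least two states. Approximate the latter by two distinct strictly positive matrices, and make an arm other than $h$ the odd one. Declaring $h$ is then an error. Passing to the limit gives

$$\sum_\gamma\varphi(\gamma)Q_\omega(\gamma)\le\epsilon.$$

In the lifted case, identify $\mathcal S\times\{0,\dots,4\}$ with $\mathcal S$ by a bijection sending $(o,0)$ to $o$. Then $\tilde\gamma$ is a relabelling of $\gamma$, so $\varphi(\tilde\gamma)=\varphi(\gamma)$.

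In both cases, $\gamma\mapsto\tilde\gamma$ is injective. Hence

$$\mathbb P^\pi(\tau\le n,\ I=h,\ \Lambda\le b\mid C)\le e^b\sum_\omega e^{-|\omega|}\sum_{\gamma:\,\omega(\gamma)=\omega}\varphi(\tilde\gamma)Q_\omega(\tilde\gamma)\le e^b\epsilon.$$

Take $b=\frac12\log(1/\epsilon)$ and apply Markov's inequality to $\Lambda^+$. Finally, the same finite approximation, applied to $C$, gives $\mathbb P^\pi(\tau\le n,\ I\ne h\mid C)\le\epsilon$. ∎

Let $Z$ be the set of sites visited at times $0,\dots,n$ by both types. Let $W$ be the total number of visits of all arms to $Z$ at these times. By independence, (2), (3) and the Cauchy–Schwarz inequality,

$$\mathbb E|Z|\le\mathbb EW\lesssim\frac1{g_n}\sum_xG_1^{2n}(0,x)G_2^{2n}(0,x)\lesssim v_d(n).\tag{5}$$

*Proof of Proposition 1.* Take a lattice cube containing $B(0,\rho n)$ whose side is a power of two and is $O(n)$. Subdivide it dyadically down to single sites. Call a dyadic cube *shared* if both types visit it by time $n$, and let $D$ be the number of shared cubes.

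The shared cubes form a tree containing the root. Traverse this tree, and record for each child of a shared cube whether it is shared, visited by arm $h$ only, or not visited by arm $h$. This is a prefix-free description of length $O(D)$.

Let $Q_\omega$ use the rows of $P_1$ on recorded cubes visited by $h$ only, the rows of $(P_1+P_2)/2$ on $Z$, and the rows of $P_2$ elsewhere. Each step of $\gamma$ from a site outside $Z$ keeps its probability. Each step from $Z$ keeps at least half of it. Therefore

$$\Lambda\le O(D)+W\log2.$$

By Lemma 1 and (5), it remains to bound $\mathbb ED$. We may assume that $n$ is large.

If $d=1$, then $D\lesssim n$ deterministically.

Let $d\in\{2,3\}$, and consider the cubes $F$ of side $r\le\kappa\sqrt n$, where $\kappa$ is a small constant. By (F1), the denominator in (3) is $\gtrsim r^2\log(n/r^2)$ for $d=2$, and $\gtrsim r^2$ for $d=3$. By Cauchy–Schwarz and (2), $\sum_FG_j^{2n}(0,F)^2\lesssim r^db_n$. The expected number of shared cubes of side $r$ is thus at most a constant times

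$$\frac{n}{r^2\log^2(n/r^2)}\quad(d=2),\qquad\frac{\sqrt n}{r}\quad(d=3).$$

The number of shared cubes is nonincreasing in $r$, so each of the $O(\log n)$ larger sizes contributes $O(1)$ in expectation. Summing over dyadic $r$ gives $\mathbb ED\lesssim v_d(n)$.

Let $d\ge4$. Index the cubes of a given size by $z\in\mathbb Z^d$, with $z=0$ for the cube containing the origin. By (3) and (F2), an arm visits cube $z$ with probability $\lesssim(1+|z|)^{2-d}$. Each of the $O(\log n)$ sizes therefore contributes

$$\lesssim\sum_{|z|\lesssim n}(1+|z|)^{4-2d}\lesssim v_d(n).\qquad∎$$

### B. Proof of Proposition 2

The case $d\le3$ is contained in Proposition 1. For $d\ge4$, we construct lifted explanations with $\mathbb E\Lambda^+\lesssim v_d(n)$.

#### 1) Dimensions Five and Higher

Give each type its own copy of the lattice, and glue the copies along $Z$. Precisely, from $(x,j)$ with $j\in\{1,2\}$, draw $y\sim P_j(\cdot|x)$. Move to $(y,0)$ if $y\in Z$, and to $(y,j)$ otherwise. From $(x,0)$, choose $j$ by a fair coin and do the same.

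Set $f=0$ on $Z$, and $f=j$ on the other sites visited by type $j$. Then $Q_\omega(\tilde\gamma)\ge2^{-W}P_C(\gamma)$.

Describe $Z$ by listing its points, using $O(\log(2+|z|))$ nats for the point $z$. By (F2), the expected length is

$$\lesssim\sum_z(1+|z|)^{4-2d}\log(2+|z|)<\infty\qquad(d\ge5).$$

Together with (5), this proves the proposition for $d\ge5$.

From now on, $d=4$. Locating a meeting point within radius $r$, when it is known within radius $R$, costs about $4\log(R/r)$ nats. Conditioning one walk to travel from radius $R$ to radius $r$ multiplies its likelihood by about $(R/r)^2$. Steering both walks should therefore repay the description. We make this precise on a sequence of annuli.

#### 2) A Capacity Estimate

For a finite set $F\subset\mathbb Z^4$, let $\operatorname{cap}F$ be the largest total mass of a nonnegative measure $\mu$ on $F$ satisfying

$$\sum_y\mu(y)(1+|x-y|)^{-2}\le1\quad\text{for all }x.\tag{6}$$

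The following estimates are classical in substance [16]. We prove the form that we need.

**Lemma 2.** *For a walk of either type, started at any site $x$:*

*(a) Capacity is monotone and subadditive, and $\operatorname{cap}F\le(1+\operatorname{diam}F)^2$.*

*(b) The probability of ever visiting $F$ is $\lesssim\operatorname{cap}F/(1+\operatorname{dist}(x,F))^2$.*

*(c) For $r\ge2$, the set of visited sites in $B(c,r)$ has expected capacity $\lesssim r^2/\log r$.*

*Proof.* Part (a) follows from the definition.

For (b), the last-exit decomposition writes the hitting probability as $\sum_{y\in F}G_j(y-x)e(y)$, where $e(y)$ is the probability of never returning to $F$ from $y$. This sum is at most one for every $x$. By (F2), a constant multiple of $e$ satisfies (6). Thus $e(F)\lesssim\operatorname{cap}F$, which gives (b).

For (c), at a time $t$ with $X_t\in B(c,r)$, put

$$\Gamma_t=\sum_{s\ge t}(1+|X_s-X_t|)^{-2}\,1\{X_s\in B(c,2r)\}.$$

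Consider a dyadic $R$ with $4\rho\le R\le r/2$. By Kolmogorov's maximal inequality, the time between the first exits after $t$ from $B(X_t,R)$ and from $B(X_t,2R)$ is $\gtrsim R^2$ with conditional probability at least $1/2$. Each such event contributes a positive constant to $\Gamma_t$. Azuma's inequality therefore gives a $\kappa>0$ such that, given the past at time $t$, the probability that $\Gamma_t<\kappa\log r$ is $O(r^{-\kappa})$.

Call a visited site of $B(c,r)$ good if $\Gamma_t\ge\kappa\log r$ at some visit to it. Let $\mu$ satisfy (6). Summing (6) over $x=X_s$, for all times $s$ with $X_s\in B(c,2r)$, gives

$$\kappa\log r\cdot\mu(\text{good sites})\le\#\{s:X_s\in B(c,2r)\}.$$

The right side has mean $O(r^2)$ by (F2). Each remaining site has mass at most one, and their expected number is $O(r^{2-\kappa})$. ∎

#### 3) Most Meetings Are Clean

For $i\ge i_0$, where $i_0$ is a large constant, put

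$$r_i=2^{i^2},\qquad s_i=r_i/i^2,\qquad\delta_i=i^{-1/4}.$$

Given a level $i$ and a centre $c\in\mathbb Z^4$, define

$$A=\{x:r_i/2\le|x-c|<r_{i+1}\},\qquad A_j=\{x:ir_i<|x-c|_j<r_{i+1}/i\},\quad j=1,2.$$

For $R\in\{ir_i,\ r_{i+1}/i\}$, the *layer* of $A_j$ of radius $R$ consists of the sites within distance $\rho$ of the ellipsoid $|x-c|_j=R$. It has $O(R^3)$ sites. Fix a partition of it into $O(\delta_i^{-3})$ *patches* of diameter at most $\delta_iR$. For large $i_0$, both $A_j$ and their layers lie in

$$\{x:2r_i<|x-c|<r_{i+1}/8\}.\tag{7}$$

The next definitions refer to the infinite trajectories. For $a\ne h$, call $(i,c,a)$ a *meeting* if arms $h$ and $a$ visit a common site of $B(c,s_i/2)$.

For $b\in\{h,a\}$, let $\sigma_b$ be the first time that arm $b$ is in $B(c,s_i)$. Its *incoming path* is its trajectory up to $\sigma_b$. Its *outgoing path* is its trajectory from the first subsequent exit from $B(c,r_i/4)$ onwards. Every visit of arm $b$ to $A$ belongs to one of these two paths.

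A meeting is *clean* if $|c|>r_{i+2}$ and the following conditions hold.

- **(C1)** No arm other than $h,a$ visits $A$.
- **(C2)** No site of $A$ lies on two of the four incoming and outgoing paths.
- **(C3)** For $j=1,2$, no patch of $A_j$ is visited by both paths of type $j$.
- **(C4)** For $j=1,2$, the incoming path of type $j$ visits each layer of $A_j$ at most $R/\delta_i$ times, where $R$ is the radius of that layer.

**Lemma 3.** *Let $|c|\ge2s_i$ and $\alpha=(s_i/|c|)^2$. The probability that $(i,c,a)$ is a meeting is $\lesssim\alpha^2/i^2$. If $|c|>r_{i+2}$, the probability that it is a meeting and is not clean is $\lesssim\delta_i\alpha^2/i^2$.*

*Proof.* By Lemma 2(a),(b), $\mathbb P(\sigma_b<\infty)\lesssim\alpha$. At time $\sigma_a$, arm $a$ is at distance at least $s_i/4$ from $B(c,s_i/2)$. Lemma 2(b),(c) then give

$$\mathbb P(\text{meeting}\mid\text{both incoming paths})\lesssim1/\log s_i\lesssim i^{-2}.\tag{8}$$

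This proves the first claim. Now suppose that $|c|>r_{i+2}$.

*Step 1: Reduction to four independent paths.* Condition (C1) is independent of arms $h,a$, and fails with probability $\lesssim(r_{i+1}/r_{i+2})^2\lesssim\delta_i$.

Let $\sigma_b'$ be the first exit from $B(c,r_i/16)$ after $\sigma_b$. The probability that both $\sigma_b$ are finite, and that one of the two arms returns to $B(c,s_i)$ after its $\sigma_b'$, is

$$\lesssim\alpha^2(s_i/r_i)^2=\alpha^2i^{-4}.$$

Outside this event, a meeting must be produced by the two segments $[\sigma_b,\sigma_b']$.

Let $\nu_b^{\rm in}$ be $\alpha^{-1}$ times the law of the incoming path, restricted to $\sigma_b<\infty$. Its total mass is $O(1)$. Let $\nu_b^{\rm out}$ be the law of a walk of the same type started at $c$, observed from its first exit from $B(c,r_i/4)$.

By (F3), the conditional law of the outgoing path, given the past at $\sigma_b'$, is at most a constant times $\nu_b^{\rm out}$. Apply this domination first, and then apply (8) to the two segments. The remaining probability is

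$$\lesssim\alpha^2i^{-2}\,\nu(\text{one of (C2)–(C4) fails}),$$

where $\nu$ is the product of the four measures. It suffices to show that each of the three failures has $\nu$-measure $O(\delta_i)$.

*Step 2: Estimates for one path.* The set $A$ is a union of $O(i)$ dyadic shells $S_R=\{R\le|x-c|<2R\}$. We claim that each of the four measures $\nu'$ satisfies, for every $F\subset S_R$,

$$\nu'(\text{path visits }F)\lesssim\frac{\operatorname{cap}F}{R^2},\qquad\int\operatorname{cap}(\text{path}\cap S_R)\,d\nu'\lesssim\frac{R^2}{i^2}.\tag{9}$$

For the outgoing measures, this is Lemma 2.

An incoming path that visits $F$ must afterwards reach $B(c,s_i)$. This has probability

$$\lesssim\frac{\operatorname{cap}F}{|c|^2}\Big(\frac{s_i}R\Big)^2=\alpha\,\frac{\operatorname{cap}F}{R^2},$$

which gives the first estimate.

For the second, consider the successive excursions that begin on entering $S_R$ and end on leaving $\{R/2\le|x-c|\le4R\}$. Each has conditional mean duration $\gtrsim R^2$. The mean total time spent in $B(c,4R)$ is $\lesssim R^4/|c|^2$. Hence the mean number of excursions is $\lesssim R^2/|c|^2$.

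By Lemma 2(c), each excursion contributes conditional mean capacity $\lesssim R^2/i^2$. It belongs to an incoming path only if the walk later visits $B(c,s_i)$. Given the past at the end of the excursion, this has probability $\lesssim(s_i/R)^2$. The product of these three bounds is $\alpha R^2/i^2$. Subadditivity now proves (9).

*Step 3: The three conditions.* By (9), two given paths share a site of $S_R$ with measure $O(i^{-2})$. Summing over shells, (C2) fails with measure $O(1/i)$.

By (9) and Lemma 2(a), a given path visits a given patch with measure $O(\delta_i^2)$. Thus (C3) fails with measure $O(\delta_i^{-3}\delta_i^4)=O(\delta_i)$.

Finally, the number of visits to a layer of radius $R$ has $\nu_b^{\rm in}$-integral

$$\lesssim\alpha^{-1}R^3|c|^{-2}(s_i/R)^2=R.$$

By Markov's inequality, (C4) fails with measure $O(\delta_i)$. ∎

#### 4) Describing the Meeting Points

Let $i_1$ be the least $i\ge i_0$ with $r_i>\rho n$, so that $i_1^2\lesssim\log n$. Put $Z_{i_0-1}=Z$. For $i_0\le i\le i_1$, let $Z_i$ be a maximal subset of $Z_{i-1}$ that contains $0$ and has pairwise distances at least $r_i$. Then $Z_{i_1}=\{0\}$. All choices are made by fixed rules.

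For $i_0\le i<i_1$ and $z\in Z_i$, let $c$ be a nearest point of the grid $\lfloor s_i/2\rfloor\mathbb Z^4$. Let $a\ne h$ be an arm that visits $z$ by time $n$. Since $|z-c|\le s_i/2$, the triple $(i,c,a)$ is a meeting, and $\sigma_h,\sigma_a\le n$. Call $(z,i)$ clean if this meeting is clean. Let $D_i$ count the $z\in Z_i$ for which $(z,i)$ is not clean.

Distinct points of $Z_i$ have distinct centres. The sum of $(s_i/|c|)^4$ over the grid points in a dyadic shell about the origin is $O(1)$. There are $O(1)$ grid points with $|c|<2s_i$. The other relevant centres occupy $O(\log n)$ shells, of which $O(i)$ meet $B(0,r_{i+2})$. Lemma 3 therefore yields

$$\mathbb E|Z_i|\lesssim1+\frac{\log n}{i^2},\qquad\mathbb ED_i\lesssim1+\frac{\delta_i\log n}{i^2}.\tag{10}$$

Join each $z\in Z_i\setminus Z_{i+1}$, for $i_0-1\le i<i_1$, to a point of $Z_{i+1}$ within distance $r_{i+1}$. This makes $Z$ a tree rooted at $0$. The word $\omega$ records:

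- the shape of the tree, in $O(|Z|)$ nats;
- for each $z\in Z_i\setminus Z_{i+1}$, its level $i$ in unary, and its displacement from its parent in $4\log r_{i+1}+O(1)$ nats;
- for each $i_0\le i<i_1$ and $z\in Z_i$, whether $(z,i)$ is clean and, if so, which patches of each $A_j$ the incoming path of type $j$ visits, in $O(\delta_i^{-3})$ nats.

The recorded patches are called *marked*. Put $\Delta_i=4\log(r_{i+1}/r_i)=O(i)$. Writing each $4\log r_{i+1}$ as a telescoping sum gives

$$|\omega|\le O(|Z|)+\sum_{i=i_0}^{i_1-1}|Z_i|\big(\Delta_i+O(i^{3/4})\big).\tag{11}$$

#### 5) Steering the Arms

The regions (7) belonging to distinct clean pairs are disjoint. To see this, let $(z,i)$ have centre $c$, and let $(z',i')$ be another clean pair with $i'\le i$. The region of the latter lies within distance $r_{i'+1}/4$ of $z'$. By (C1) and (C2), the annulus $A$ of $(z,i)$ contains no point of $Z$. So there are two cases.

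- If $|z'-c|\ge r_{i+1}$, the second region is at distance at least $3r_{i+1}/4$ from $c$.
- If $|z'-c|<r_i/2$, then the separation of $Z_i$ forces $i'<i$. The second region then lies in $B(c,3r_i/4)$.

Call the sets $A_j$ of clean pairs *active*. Define $Q_\omega$ as follows, where $j\in\{1,2\}$.

1. From $(x,j)$, draw $y\sim P_j(\cdot|x)$. Move to $(y,0)$ if $y\in Z$. Move to $(y,j+2)$ if $y$ lies both in an active $A_j$ and in one of its marked patches. Otherwise, move to $(y,j)$.
2. From $(x,0)$, choose $j$ by a fair coin and apply rule 1.
3. From $(x,j+2)$, with $x$ in an active $A_j$ of centre $c$, draw $y$ with probability
$$P_j(y|x)\,\frac{G_j(y-c)}{G_j(x-c)}.$$
Move to $(y,j+2)$ if $y\in A_j$, and to $(y,j)$ otherwise.

Rule 3 is a Doob transform, and its probabilities sum to one by (F2). All other states are made absorbing.

Set $f=0$ on $Z$. Any other site of $\gamma$ is visited by just one type $j$. Set $f=j+2$ there if the site lies in an active $A_j$ and on the corresponding incoming path. Otherwise, set $f=j$.

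The lifted trajectories obey rules 1–3. Indeed, an incoming path always enters its $A_j$ through a marked patch. It leaves at a site of the region (7), which is in neither $Z$ nor another active $A_j$. By (C2) and (C3), the outgoing path avoids the marked patches and the sites of $A_j$ with $f=j+2$. By (C1), no other arm of type $j$ visits $A_j$.

We now compute the gain from rule 3 on one active $A_j$. Split the times that the incoming path spends in $A_j$ into maximal runs. The factors in a run multiply to $G_j(y-c)/G_j(x-c)$, where $x$ is the first site of the run and $y$ is the first site after it. Both sites lie in layers. On a layer of radius $R$, (F2) gives

$$\log G_j(\cdot-c)=-2\log R+O(1/R).$$

The first run starts at the outer layer, and the last ends at the inner layer. Each later run starts at the layer where the preceding run ended. The main terms therefore telescope, and by (C4) the errors sum to $O(1/\delta_i)$. The logarithm of the total gain is at least

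$$2\log\frac{r_{i+1}}{i^2r_i}-O(1/\delta_i)\ \ge\ \frac{\Delta_i}2-O(i^{1/4}).$$

Each clean pair yields this gain for both types, and does so by time $n$. Steps from $Z$ lose at most a factor of two each, and all remaining steps keep their probabilities. Combining this with (11),

$$\Lambda^+\lesssim W+\sum_{i=i_0}^{i_1-1}\big(i^{3/4}|Z_i|+i\,D_i\big).\tag{12}$$

Cleanliness was defined using the infinite trajectories. To obtain an explanation that depends only on $\gamma$, choose the cheapest of the finitely many pairs $(\omega,f)$ that arise from its continuations. This preserves (12). By (5) and (10),

$$\mathbb E\Lambda^+\lesssim\log n+\sum_{i=i_0}^{i_1-1}\big(i+i^{-5/4}\log n\big)\lesssim\log n.$$

Lemma 1 completes the proof of Proposition 2. ∎

*Proof of Remark 1.* For fixed $n$, all the paths $\gamma$ and their lifts use a finite set $F$ of states, under the identification in Lemma 1. Apply a uniformly random permutation of $F\setminus\{o\}$ to the observations before passing them to $\pi$. The resulting policy is in $\Pi(\epsilon)$ and satisfies $\varphi(\tilde\gamma)=\varphi(\gamma)$, which was the only use of label-blindness. The bound thus holds on average over the permutations, and hence for one of them. ∎

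### C. Proof of Proposition 3

For a word $z$ of $2m$ steps, let $\bar u(z)$ be the mean of $u(w,z)$ when $w$ is a $P$-path from $z_0$. As in Hoeffding's decomposition, write $U_{n,m}-\Theta_{n,m}=M_1+M_2$, where

$$M_1=\sum_{(s,t)\in\mathcal M_n}\big[u(X_s^{s+2m},Y_t^{t+2m})-\bar u(Y_t^{t+2m})\big],$$

$$M_2=\sum_{(s,t)\in\mathcal M_n}\big[\bar u(Y_t^{t+2m})-\theta_m(Y_t)\big].$$

For $M_1$, reveal all of $Y$ in advance, and let $\mathcal G_s=\sigma(Y,X_0,\dots,X_s)$. Whether $s$ is matched, and to which $t$, is $\mathcal G_s$-measurable. The corresponding summand is $\mathcal G_{s+2m}$-measurable. Given $\mathcal G_s$, it ranges over an interval of length four, and it has mean zero by independence and the Markov property.

Split the times $s$ into their $2m$ residue classes modulo $2m$. If one class has sum $M'$ and contains $V'$ matched times, then repeated use of Hoeffding's lemma gives

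$$\mathbb E\exp(\xi M'-2\xi^2V')\le1\qquad\text{for every real }\xi.\tag{13}$$

For $M_2$, reveal all of $X$ in advance, and use the filtration $\sigma(X,Y_0,\dots,Y_t)$. The same argument gives (13) for each residue class of $t$.

We now have $4m$ variables of the form (13). Their sums $M'$ add up to $M_1+M_2$, and their counts $V'$ add up to $2V_n$. With $\xi=4m\lambda$, their geometric mean is

$$\exp\big(\lambda(M_1+M_2)-16m\lambda^2V_n\big).$$

This is at most their arithmetic mean, whose expectation is at most one. ∎

### D. Proof of Proposition 4

For two non-odd arms, $\Theta_{n,m}=0$. By Proposition 3 and Markov's inequality, such a pair satisfies (4) for given $k,m,l$ with probability at most $e^{-m-l}/(K^2k^2L)$.

A wrongly declared arm is separated from two arms, at least one of which is also non-odd. The error probability is therefore at most

$$\binom K2\sum_{k,m,l\ge1}\frac{e^{-m-l}}{K^2k^2L}\le\frac1L.\qquad∎$$

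### E. Proof of Proposition 5

**Lemma 4.** *Let $X,Y$ be independent walks of types 1 and 2 started at $0$, with $d\le4$. For every $\eta>0$, there is a $\kappa_\eta>0$ such that $\mathbb P(V_n\ge\kappa_\eta v_d(n))\ge1-\eta$ for all large $n$.*

*Proof.* Put $a_n=n^{1/2}$ for $d\le3$, and $a_n=n^{1/4}$ for $d=4$. First allow arbitrary starting points at distance at most $a_n$. Define

$$\Sigma_1=\sum_zN_X(z)N_Y(z),\qquad\Sigma_2=\sum_zN_X(z)N_Y(z)\big(N_X(z)+N_Y(z)\big).$$

Write each product $N_XN_Y$ as the minimum times the maximum. Cauchy–Schwarz then gives $V_n\Sigma_2\ge\Sigma_1^2$.

For $a_n^2/2\le s<n$ and $s/2\le t\le s$, (F1) gives $\mathbb P(X_s=Y_t)\gtrsim s^{-d/2}$. Hence $\mathbb E\Sigma_1\gtrsim b_n$.

If $X$ starts at $x$, then

$$\mathbb E[N_X(z)N_X(z')]\le G_1^n(x,z)G_1^n(z,z')+G_1^n(x,z')G_1^n(z',z).\tag{14}$$

By (2), the right side has $\ell^2$ norm $O(b_n)$ as a function of $(z,z')$. The same is true for $Y$. Independence and Cauchy–Schwarz therefore give $\mathbb E\Sigma_1^2\lesssim b_n^2$. Taking $z=z'$ in (14) also gives $\mathbb E\Sigma_2\lesssim g_nb_n$.

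Apply the Paley–Zygmund inequality to $\Sigma_1$ and Markov's inequality to $\Sigma_2$. We obtain a $\kappa\in(0,1)$ such that

$$\mathbb P(V_n\ge\kappa v_d(n))\ge\kappa\tag{15}$$

for all large $n$, uniformly over the allowed starting points.

Now start both walks at $0$, and choose $J$ with $(1-\kappa)^J\le\eta/2$. Consider $J$ consecutive time windows, beginning at time $0$, of lengths

$$n_l=\lfloor nH^{\,l-J-1}\rfloor\quad(d\le3),\qquad n_l=\lfloor n^{3^{\,l-J-1}}\rfloor\quad(d=4),$$

where $l=1,\dots,J$ and $H\ge2$ is a constant. For large $n$, their total length is at most $n$.

By Chebyshev's inequality, the walks begin window $l$ more than $a_{n_l}$ apart with probability $O(1/H)$ if $d\le3$, and $o(1)$ if $d=4$. For large $H$ and $n$, these probabilities sum to at most $\eta/2$.

By (15) and the Markov property, the probability that every window $l$ begins with the walks close and still has overlap below $\kappa v_d(n_l)$ is at most $(1-\kappa)^J$. Finally, $V_n$ is at least the overlap within any one window, and $v_d(n_l)\gtrsim_\eta v_d(n)$. ∎

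*Proof of Proposition 5.* By symmetry of the step laws, at every site

$$\theta_2(x)=\theta:=\sum_y\big(p_1(y)^2-p_2(y)^2\big)^2>0.$$

Fix $l\ge1$ with $\lambda=2^{-l}\le\theta/128$. Let $k$ be the largest integer with $K2^{k+1}\le n$. Stage $k$ is completed within $n$ selections. Taking $M$ large forces $n$ to be large, so that $k\ge\max(2,l)$ and $v_d(2^k)\gtrsim v_d(n)$.

Consider the pair formed by $h$ and a non-odd arm. Apply Proposition 3 with $m=2$ and with $-\lambda$ in place of $\lambda$. With probability at least $1-\eta/4$,

$$\lambda U_{2^k,2}-32\lambda^2V_{2^k}\ \ge\ (\lambda\theta-64\lambda^2)V_{2^k}-\log\frac4\eta\ \ge\ \frac{\lambda\theta}2V_{2^k}-\log\frac4\eta.$$

By Lemma 4, $V_{2^k}\ge\kappa_{\eta/4}\,v_d(2^k)$ with probability at least $1-\eta/4$.

We have $\log k=o(v_d(2^k))$ and $v_d(2^k)\gtrsim M\log L$. So for large $M$, these two events imply (4). Apply this to two non-odd arms. With probability at least $1-\eta$, arm $h$ is separated from both at stage $k$, and the policy has stopped by then. ∎

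## VII. Summary

For symmetric random walk arms with unknown transition laws, the overlap of the trajectories takes the place that stationary distributions occupy in the finite theory. A label-blind learner can stop once the overlap is a sufficiently large multiple of $\log(1/\epsilon)$, and cannot stop much earlier. This gives four different rates in dimensions one to four, and impossibility in higher dimensions.

Three questions are not settled here. We have not determined the leading constants. Our upper bounds concern quantiles of the stopping time, while for its mean we obtain only the lower bounds that these quantiles imply. Finally, for $d\ge4$, we do not know whether a policy can profit from the true lattice coordinates. Proposition 1 shows that such a policy still needs time $\exp(\Omega(\sqrt{\log(1/\epsilon)}))$ when $d=4$, and $\epsilon^{-\Omega(1)}$ when $d\ge5$.

## References

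[1] P. N. Karthik and R. Sundaresan, "Learning to detect an odd Markov arm," arXiv:1904.11361, 2019.

[2] N. K. Vaidhiyan and R. Sundaresan, "Learning to detect an oddball target," *IEEE Trans. Inf. Theory*, 2018.

[3] G. R. Prabhu, S. Bhashyam, A. Gopalan and R. Sundaresan, "Sequential multi-hypothesis testing in multi-armed bandit problems: An approach for asymptotic optimality," *IEEE Trans. Inf. Theory*, 2022.

[4] P. N. Karthik and R. Sundaresan, "Detecting an odd restless Markov arm with a trembling hand," arXiv:2005.06255, 2020.

[5] P. N. Karthik and R. Sundaresan, "Learning to detect an odd restless Markov arm with a trembling hand," arXiv:2105.03603, 2021.

[6] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673, 2026.

[7] G. Fields, T. Javidi and S. Shekhar, "Sequential one-sided hypothesis testing of Markov chains," arXiv:2501.13187, 2025.

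[8] A. Sethi, K. S. Sagar, S. Agrawal, D. Basu and P. N. Karthik, "Asymptotically optimal sequential testing with Markovian data," arXiv:2602.17587, 2026.

[9] C. Daskalakis, N. Dikkala and N. Gravin, "Testing symmetric Markov chains from a single trajectory," arXiv:1704.06850, 2017.

[10] Y. Cherapanamjeri and P. L. Bartlett, "Testing Markov chains without hitting," arXiv:1902.01999, 2019.

[11] G. Wolfer and A. Kontorovich, "Minimax testing of identity to a reference ergodic Markov chain," arXiv:1902.00080, 2019.

[12] S. O. Chan, Q. Ding and S. H. Li, "Learning and testing irreducible Markov chains via the $k$-cover time," in *Proc. Algorithmic Learning Theory*, 2021.

[13] O. Adelman and N. Enriquez, "Random walks in random environment: What a single trajectory tells," *Israel J. Math.*, vol. 142, pp. 205–220, 2004.

[14] N. Berger and Y. Peres, "Detecting the trail of a random walker in a random scenery," *Electron. J. Probab.*, vol. 18, no. 87, 2013.

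[15] P. Erdős and S. J. Taylor, "Some intersection properties of random walk paths," *Acta Math. Acad. Sci. Hungar.*, vol. 11, 1960.

[16] G. F. Lawler, *Intersections of Random Walks*. Birkhäuser, 1991.

[17] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[18] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White, "Testing closeness of discrete distributions," *J. ACM*, vol. 60, 2013.
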